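# Expanding Data Trade via Profit Reallocation beyond Homogeneous Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Profit reallocation pays upstream data sellers a share of downstream resales. Ma et al. proved, first on chains and then on trees, that every budget-feasible reallocation weakly expands equilibrium trade. Their theorems require positive Markov valuations that are *homogeneous*: downstream valuations scale exactly with upstream ones.

We keep positivity and the Markov property and replace homogeneity with an *elasticity band* $[a,b]$. Raising a valuation by $\delta$ percent raises each downstream valuation by between $a\delta$ and $b\delta$ percent. We prove trade expansion on every tree, under explicit conditions on the mechanism that are not needed in the homogeneous case $a=b=1$. For cascade mechanisms, in which each reseller passes a fixed fraction of her receipts to her supplier, the condition is exact whenever $0\le a\le1\le b$. Trade and welfare are guaranteed not to fall if and only if the fraction is at least $1-a/b$ on every resale that is followed by further reallocation. Among all mechanisms that leave each seller a positive share, we also characterize those that expand trade on some band with $a<1<b$. On trees of depth at least four, they form a set of measure zero.

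## 1 Introduction

A buyer of data can refine it and sell it again, so one sale may start a long sequence of trades. Profit reallocation gives each seller a stake in that sequence, and hence a reason to lower her price. It also changes what her buyer is willing to pay, so its overall effect on trade is not obvious.

Ma et al. [1, Theorem 4.4] showed that on a chain, every budget-feasible mechanism weakly expands every trade event relative to the baseline without reallocation. A follow-up [2, Section 5] extended this to trees, and is the strongest comparison we know of. Both results assume positive, Markovian and homogeneous valuations. Homogeneity excludes additive improvements to a data product and any departure from constant returns to scale. Both papers report experiments in which the gains persist without it, but neither theorem covers those cases.

To address this gap, we allow the percentage response of downstream valuations to vary within a band $[a,b]$. The response may depend on the player, the current valuation and the random shocks. We assume neither densities nor regular distributions. As in [2], sellers break ties toward the lowest price.

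Our main result is an expansion theorem for these distributions. It takes its simplest form for *cascade* mechanisms, which include both the fixed-ratio mechanism TBDS [3] and the equal-split mechanism AVE [1]. Consider any tree of depth at least three and any band with $0\le a\le1\le b$.

- TBDS with rate $\alpha\in(0,1)$ expands trade throughout the band if and only if $\alpha\ge1-a/b$.
- AVE expands trade throughout the band if and only if $b\le2a$.

When the condition fails, there is a distribution in the band under which the baseline completes every trade and reallocation strictly lowers welfare.

We next ask which mechanisms tolerate any two-sided relaxation of homogeneity. When sellers keep positive shares, the answer is a proportionality condition on the shares of consecutive resellers, together with a positivity condition on royalties. On trees of depth at least four, almost every mechanism violates it. For those mechanisms, the guarantee of [1, 2] fails on arbitrarily narrow bands.

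Our contributions, all for positive Markov valuations, are:

1. an expansion theorem on trees that contains the homogeneous theorems as a special case (Theorem 4.2);
2. the exact threshold for cascades (Theorem 4.3), and a guarantee for high rates that needs only monotonicity, finite supports and unique baseline prices (Theorem 4.5);
3. a converse on chains that matches Theorem 4.2 up to one inequality when $a<1\le b$ (Theorem 4.6), and the characterization of robust mechanisms on all trees (Theorem 4.7), both for positive seller shares.

Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Model

### 2.1 Sequential Data Trading Game

We use the game of [1] in the tree form of [2]. The $N$ players form a tree whose root $0$ owns the data. Player $j$ has parent $\pi(j)$, children $\mathrm{ch}(j)$ and subtree $T_j$, which includes $j$. A chain has players $0,\dots,n$ and $\pi(j)=j-1$.

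In *trade $j$*, player $\pi(j)$ posts a price $p_j\ge0$, which player $j$ accepts or rejects. The trade occurs, written $y_j=1$, if $j$ accepts and $\pi(j)$ holds the data. We set $y_0=1$ and $p_0=0$. The *depth* of trade $j$ is the distance from $j$ to the root. A trade of depth at least two is a *resale*.

**Assumption 2.1 (Positive Markov valuations).** Player $j$ privately observes $v_j\in\mathcal V_j$, where $\mathcal V_j$ is a relatively closed subset of $(0,\infty)$. For $j\ne0$,
$$v_j=Q_j(u_j\mid v_{\pi(j)}),$$
where $Q_j(\cdot\mid v)$ is the conditional quantile function. The shocks $u_j$ are uniform on $(0,1)$, and independent of each other and of $v_0$. Every valuation has finite mean, both unconditionally and given any valuation of an ancestor. The joint distribution $\mathcal F$ is common knowledge.

This assumption holds throughout. For a strict descendant $k$ of $i$, let $\Phi_{ik}(v;\mathbf u)$ be the value of $v_k$ generated from $v_i=v$ by the shocks $\mathbf u$. We call $\mathcal F$ *monotone* if $Q_j(u\mid\cdot)$ is nondecreasing for every resale $j$ and every $u$.

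**Definition 2.2 (Elasticity band).** Let $0\le a\le b<\infty$. The distribution $\mathcal F$ *has band $[a,b]$* if
$$a\Big(\frac yx-1\Big)\le\frac{\Phi_{ik}(y;\mathbf u)}{\Phi_{ik}(x;\mathbf u)}-1\le b\Big(\frac yx-1\Big)$$
for all $i\neq0$, all strict descendants $k$ of $i$, all $\mathbf u$, and all $x<y$ in $\mathcal V_i$.

Every distribution with a band is monotone. Three examples follow.

- Homogeneity in [1, 2] means $Q_j(u\mid v)=z_j(u)v$. It gives the band $[1,1]$.
- Suppose $v_j=v_{\pi(j)}+\xi_j$ with independent increments, and all $\mathcal V_j\subseteq[L,H]$ with $L>0$. This gives the band $[L/H,H/L]$, or $[L/H,1]$ if the increments are nonnegative.
- Suppose $v_j=\psi_j(q_j)$, where the latent qualities $q_j$ are homogeneous. If raising $q$ by $\delta$ percent always raises $\psi_j(q)$ by between $\kappa\delta$ and $\delta/\kappa$ percent, with $0<\kappa\le1$, then $[\kappa^2,\kappa^{-2}]$ is a band, regardless of depth.

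### 2.2 Profit Reallocation Mechanism

A *mechanism* $\mathbf t$ pays a fraction $t_{ki}\ge0$ of the price of trade $k$ to each strict ancestor $i$ of $k$. We always require budget feasibility, $\sum_it_{ki}\le1$. The mechanism is *budget-balanced* if equality holds for every $k$.

Write $\beta_j=t_{j,\pi(j)}$ for the seller's share. The mechanism is *proper* if every $\beta_j>0$. The *baseline* has every $\beta_j=1$, and a superscript $0$ refers to it.

**Definition 2.3 (Royalty rate and alignment).** Let $\mathbf t$ be proper. Let $j$ be a resale with seller $i=\pi(j)$, and let $h=\pi(i)$. The *royalty rate* $\alpha_j\ge0$ is the largest number such that
$$\frac{t_{kh}}{\beta_i}\ge\alpha_j\,\frac{t_{ki}}{\beta_j}\qquad\text{for all }k\in T_j. \tag{1}$$
The mechanism is *aligned at $j$* if equality holds for all $k\in T_j$.

Alignment says that, on the trades in $T_j$, the supplier's shares are proportional to the reseller's. We also define
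$$\sigma_j=\alpha_j+\beta_j,\qquad c_j=\min\big(\{1\}\cup\{\sigma_kc_k:k\in\mathrm{ch}(j)\}\big)>0.$$
A resale $j$ is *plain* if $\beta_k=1$ for all $k\in T_j\setminus\{j\}$, and *layered* otherwise. At a plain resale, budget feasibility implies alignment and $c_j=1$.

**Cascades.** A *cascade* chooses $\alpha_j\in[0,1)$ for each resale $j$. The seller passes the fraction $\alpha_j$ of everything she receives from $T_j$ to her own parent, and the root keeps what it receives. Thus, for $i=\pi(j)$ and $k\in T_j$,
$$t_{ki}=(1-\alpha_j)\prod_{l}\alpha_l .$$
Here $l$ ranges over the path from $j$ to $k$, excluding $j$, and $\alpha_j=0$ at depth one.

A cascade is proper, budget-balanced and aligned at every resale. Its rates agree with Definition 2.3, and $\sigma_j=c_j=1$. TBDS is the cascade with a constant rate. AVE splits each payment equally among the buyer's ancestors, and is the cascade with $\alpha_j=1-1/\mathrm{depth}(j)$.

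### 2.3 Utility and Solution Concept

Player $i$'s utility is $y_i(v_i-p_i)+\sum_{k\in T_i\setminus\{i\}}t_{ki}p_ky_k$. Social welfare is the sum of utilities, and equals $\sum_iv_iy_i$ under budget balance. Transaction volume is $\sum_{j\ne0}y_j$.

We study the backward-induction equilibrium of [1, Section 3.1] and [2, Lemma 2].

- Buyer $j$ accepts exactly when the price is at most $s_j(v_j)$, her valuation plus her expected income from later trades.
- The seller posts the lowest price $p_j(v_{\pi(j)})$ that maximizes her expected income from $T_j$.

That income is nonnegative, upper semicontinuous in the price and vanishes at infinity, so a lowest maximizer exists. The *trade event* of $j$ is
$$E_j=\{\mathbf v:s_j(v_j)\ge p_j(v_{\pi(j)})\}.$$
We say that $\mathbf t$ *expands trade* under $\mathcal F$ if $E_j^0\subseteq E_j$ for every trade $j$. It *expands trade on $[a,b]$* if it does so under every $\mathcal F$ with that band.

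## 3 Equilibrium Simplification

Fix a proper mechanism and a trade $j$ with seller $i$. We measure the seller's income in units of her share $\beta_j$.

- Let $\beta_jG_j(v)$ be her expected income from $T_j$, given that she holds the data and $v_i=v$.
- Let $\beta_jD_j(v)$ be her expected income from $T_j\setminus\{j\}$, given that $j$ holds the data and $v_j=v$.

The equilibrium then satisfies
$$s_j(v)=v+\sum_{k\in\mathrm{ch}(j)}\beta_kG_k(v),\qquad
G_j(v)=\max_{p\ge0}\mathbb E\big[(p+D_j(v_j))\,\mathbf 1\{s_j(v_j)\ge p\}\mid v_i=v\big]. \tag{2}$$
In particular, $G_j>0$. Multiplying (1) by expected payments and summing gives
$$D_j(v)\ge d_j(v):=\sum_{k\in\mathrm{ch}(j)}\alpha_kG_k(v), \tag{3}$$
with equality if $\mathbf t$ is aligned at every child of $j$. If $j$ is plain, then $G_j=G_j^0$.

In general, a seller's royalties can jump when a later seller changes her price. Alignment makes those royalties a multiple of the later seller's own optimal income. This lets the band pass from valuations to equilibrium payoffs.

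**Lemma 3.1.** *Let $\mathcal F$ be monotone, and let $\mathbf t$ be proper and aligned at every trade of depth at least three. For every resale $j$:*

1. *$G_j$ is nondecreasing.*
2. *$G_j\ge c_jG_j^0$.*
3. *If $\mathcal F$ has band $[a,b]$, then for all $x<y$ in $\mathcal V_{\pi(j)}$, with $\delta=y/x-1$,*
$$(1+a\delta)G_j(x)\le G_j(y)\le(1+b\delta)G_j(x).$$

The lemma applies in particular to the baseline.

## 4 Equilibrium Comparison beyond Homogeneity

### 4.1 Local Comparison between Mechanisms

We begin with a single trade. An inequality between pairs of buyer types suffices, whatever the distribution of the buyer's valuation.

**Lemma 4.1.** *Fix a proper mechanism and a trade $i$. Suppose that $s_i$ and $s_i^0$ are increasing. Let $d$ be nondecreasing with $0\le d\le D_i$, and suppose that*
$$\frac{s_i(y)-s_i(x)}{s_i(x)+d(x)}\le\frac{s_i^0(y)-s_i^0(x)}{s_i^0(x)}\qquad\text{for all }x<y\text{ in }\mathcal V_i. \tag{4}$$
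*Then $E_i^0\subseteq E_i$.*

Each side of (4) compares the price increase gained by excluding type $x$ with the income lost on that type.

### 4.2 Comparison with Baseline Mechanism

For a resale $j$, set
$$b_j=\begin{cases}a&\text{if $j$ is plain},\\ b&\text{if $j$ is layered},\end{cases}\qquad
\bar e_j=\begin{cases}1&\text{if $j$ has no sibling},\\ \max\{1,b\}&\text{otherwise}.\end{cases}$$
The *rate condition* at $j$ consists of the two inequalities
$$c_j\,(e\,\sigma_j-b_j\beta_j)\ge e-a\qquad\text{for }e\in\{a,\bar e_j\}. \tag{R}$$
It depends only on the mechanism, the tree and the band.

**Theorem 4.2 (Trade expansion).** *Fix a tree and a band $[a,b]$ with $a\le1$. Let $\mathbf t$ be proper, aligned at every trade of depth at least three, and satisfy (R) at every resale. Then $\mathbf t$ expands trade on $[a,b]$. If $\mathbf t$ is also budget-balanced, it weakly increases social welfare at every valuation profile.*

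*When $a=b=1$, these conclusions hold without properness, alignment or (R).*

The last sentence is the result of [1, 2] under lowest-price tie-breaking. The other bands are new. For cascades, the theorem cannot be improved.

**Theorem 4.3 (Exact threshold for cascades).** *Fix a tree, a cascade and $0\le a\le1\le b$. The following are equivalent.*

1. *Every layered resale $j$ has $\alpha_j\ge1-a/b$.*
2. *The cascade expands trade on $[a,b]$.*
3. *Its expected social welfare is at least the baseline's under every $\mathcal F$ with band $[a,b]$.*
4. *Its expected transaction volume is at least the baseline's under every such $\mathcal F$.*

*If statement 1 fails, there is a finitely supported $\mathcal F$ with band $[a,b]$ under which the baseline completes all trades with probability one and the cascade does not.*

On a tree of depth at least three, TBDS with a positive rate and AVE both have a layered resale of depth two. AVE's rate there is $1/2$, which is its smallest rate. This gives the two thresholds stated in the introduction.

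**Example 4.4 (AVE can destroy trade).** Take a chain with $n=3$ and $v_0=1$. Let $v_1=2$ with probability $0.95$, and $v_1=1$ otherwise. If $v_1=1$, let $v_2=30$. If $v_1=2$, let $v_2$ be $30$ or $60$ with probabilities $0.6$ and $0.4$. Let $v_3=v_2$. This distribution has band $[0,1]$.

Under the baseline, both types of player 1 post $60$ and always sell, so their thresholds are $61$ and $62$. Since $61>0.95\cdot62$, the root serves both. Every trade occurs.

Under AVE, both types post $40$, and their thresholds are $31$ and $36$. They bring the root expected royalties of $30$ and $34$. Serving both types earns the root $31+0.05\cdot30+0.95\cdot34=64.8$. Serving only the high type earns $0.95\,(36+34)=66.5$. Hence all three trades are lost when $v_1=1$.

The threshold $1-a/b$ is a worst case over the whole band. For a fixed distribution, high rates can suffice even when $a=0$.

**Theorem 4.5 (Monotone valuations).** *Let $\mathcal F$ be monotone with finite sets $\mathcal V_j$. Suppose that every seller type has a unique optimal baseline price in each of her trades. Then there is $\alpha^*<1$, depending on $\mathcal F$, such that every cascade whose resale rates are all at least $\alpha^*$ expands trade under $\mathcal F$.*

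Positivity cannot simply be dropped from these results. On a chain with $n=2$, let $v_1=-r$ and $v_2=1$ with $\beta_2<r<1$. The baseline completes both trades, while under $\mathbf t$ player 1 rejects every nonnegative price.

### 4.3 Necessary Conditions for General Mechanisms

We now show that the hypotheses of Theorem 4.2 are also needed outside the class of cascades.

**Theorem 4.6 (Converse on chains).** *Let $0\le a<1\le b$, and let $\mathbf t$ be a proper mechanism on a chain that expands trade on $[a,b]$. Then:*

1. *$\mathbf t$ is aligned at every trade $j\ge3$.*
2. *All inequalities (R) hold, except possibly the one with $j=2$ and $e=1$ when $\mathbf t$ is not aligned at trade 2.*

*In particular, among proper chain mechanisms aligned at trade 2, the conditions of Theorem 4.2 are necessary and sufficient.*

Call a mechanism *robust* if it expands trade on some band with $a<1<b$. The exceptional inequality does not affect robustness, which we can characterize on every tree.

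**Theorem 4.7 (Robust mechanisms).** *A proper mechanism on a tree is robust if and only if both of the following hold.*

1. *It is aligned at every trade of depth at least three.*
2. *$\alpha_j>0$ for every resale $j$ such that $\beta_k<1$ for some $k\in T_j$.*

Suppose the tree contains a path $0,h,i,j,k$ from the root. Alignment at $j$ requires $t_{kh}t_{ji}=t_{jh}t_{ki}$. Robust mechanisms therefore have measure zero, both among all mechanisms and among budget-balanced ones. TBDS with rate in $(0,1)$ and AVE are always robust.

## 5 Conclusion and Future Work

For positive Markov valuations, the trade-expansion guarantee extends beyond homogeneity, but it then depends on how profits are shared. Cascades obey the exact threshold $1-a/b$ on bands containing $1$. Alignment and positive royalty rates determine which proper mechanisms are robust.

For a fixed band and a mechanism that is not a cascade, our characterization is incomplete. We have not settled the exceptional inequality in Theorem 4.6, the boundary case $a=1<b$, or the necessity of (R) at branching nodes. Mechanisms that give some seller a zero share, and trading on directed acyclic graphs, are further directions.

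## References

[1] Y. Ma, W. Xin, J. Li, H. Chen, X. Dong, Y. Zheng, Y. Cheng and X. Deng. Incentivizing data trading via profit reallocation. arXiv:2606.31202, 2026.

[2] Y. Ma, W. Xin, J. Li, Y. Zheng and X. Deng. Profit reallocation mechanisms in tree-based data trading. arXiv:2609.33506, 2026.

[3] W. Xin et al. Transaction-Based Data Sharing (TBDS), 2025. We use the formulation in [1, Section 2.2].

[4] R. G. Hansen. Auctions with contingent payments. *American Economic Review*, 75(4), 1985.

[5] P. M. DeMarzo, I. Kremer and A. Skrzypacz. Bidding with securities: Auctions and security design. *American Economic Review*, 95(4), 2005.

[6] P. Eső and B. Szentes. Optimal information disclosure in auctions and the handicap auction. *Review of Economic Studies*, 74(3), 2007.

[7] A. Pavan, I. Segal and J. Toikka. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 82(2):601–653, 2014.

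[8] P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62(1), 1994.

[9] J. L. Hougaard, J. D. Moreno-Ternero, M. Tvede and L. P. Østerdal. Sharing the proceeds from a hierarchical venture. *Games and Economic Behavior*, 102:98–110, 2017.

[10] Y. Emek, R. Karidi, M. Tennenholtz and A. Zohar. Mechanisms for multi-level marketing. In *ACM Conference on Electronic Commerce*, 2011.

# Appendix

## A Further Related Work

The game, its threshold equilibria and the comparison of trade events come from [1, 2]. Those papers change a mechanism one piece at a time and use homogeneity to keep the other trade events fixed. We compare the two equilibria directly through (4).

The idea that contingent payments reduce a buyer's information rent goes back to Hansen [4] and DeMarzo, Kremer and Skrzypacz [5]. Representing valuations by independent shocks is standard in dynamic mechanism design [6, 7]. Our band bounds a percentage version of the impulse responses of [7]. Lemma 4.1 is a single-crossing argument in the spirit of [8], and our counterexamples use a variant of the standard equal-revenue distribution.

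Cascades are geometric sharing rules. Such rules have been characterized axiomatically for hierarchies [9] and for multi-level marketing [10]. In Theorem 4.7, proportional sharing instead follows from a requirement on equilibrium trade.

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

We argue from the leaves upward. The children of a resale $j$ have depth at least three, so $D_j=d_j$. By induction, $s_j$ and $d_j$ are nondecreasing. We claim that
$$G_j(v)=\sup_{0<u<1}\Big\{(1-u)\,s_j(Q_j(u\mid v))+\int_u^1d_j(Q_j(w\mid v))\,dw\Big\}. \tag{5}$$

The price $s_j(Q_j(u\mid v))$ is accepted at every quantile $w\ge u$, which proves "$\ge$". Conversely, take a price $p$ that is accepted with positive probability. The accepting quantiles form an upper interval with some left endpoint $u_0<1$. For $u>u_0$ we have $s_j(Q_j(u\mid v))\ge p$. Letting $u\downarrow u_0$ shows that the supremum is at least the payoff of $p$. This proves (5).

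**Part 1.** Each expression in braces is nondecreasing in $v$.

**Part 2.** Since $d_j$ is nondecreasing, the expression in braces is at least $(1-u)(s_j+d_j)(Q_j(u\mid v))$. By induction,
$$(s_j+d_j)(v)=v+\sum_{k\in\mathrm{ch}(j)}\sigma_kG_k(v)\ge v+\sum_{k\in\mathrm{ch}(j)}\sigma_kc_kG_k^0(v)\ge c_js_j^0(v).$$
Formula (5) for the baseline now gives $G_j\ge c_jG_j^0$.

**Part 3.** Let $i=\pi(j)$ and fix $x<y$. Call $(x',y')$ *coupled at $k$* if it equals $(\Phi_{ik}(x;\mathbf u),\Phi_{ik}(y;\mathbf u))$ for some $\mathbf u$, where $\Phi_{ii}$ is the identity. Say that a function $f$ is *controlled* on this pair if
$$(1+a\delta)f(x')\le f(y')\le(1+b\delta)f(x').$$

We show by upward induction on $k\in T_j$ that $G_k$ is controlled on every pair $(x',y')$ coupled at $\pi(k)$. For each $w$, the pair $(Q_k(w\mid x'),Q_k(w\mid y'))$ is coupled at $k$. The identity function is controlled on it by Definition 2.2. Each $G_l$ with $l\in\mathrm{ch}(k)$ is controlled on it by induction. So are their nonnegative combinations $s_k$ and $d_k$. Both inequalities pass through the integral and the supremum in (5), which completes the induction. Taking $k=j$ proves part 3. ∎

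### B.2 Proof of Lemma 4.1

Fix the seller's valuation and drop the index $i$. Let $J(\cdot)$ be her objective in (2). Let $p$ and $p^0>0$ be her prices under $\mathbf t$ and under the baseline. The accepting sets $S=\{s\ge p\}$ and $S^0=\{s^0\ge p^0\}$ are upper subsets of $\mathcal V$. Their conditional probabilities $q$ and $q^0$ are positive, because both optimal payoffs are positive.

Suppose that $S^0\not\subseteq S$. Then $S\subsetneq S^0$. Put
$$\bar p=\inf_{S^0}s<p,\qquad \bar d=\inf_{S^0}d,\qquad r=\inf_Ss^0.$$
For $x\in S^0\setminus S$ and $y\in S$ we have $x<y$. Adding $1$ to both sides of (4) gives
$$(p+d(x))\,p^0\le(s(y)+d(x))\,s^0(x)\le(s(x)+d(x))\,s^0(y).$$
Take the infimum over $y$, and let $x$ decrease to the bottom of $S^0$. Since $s$ and $d$ are both monotone,
$$(p+\bar d)\,p^0\le(\bar p+\bar d)\,r. \tag{6}$$
Under the baseline, every type in $S$ accepts the price $r$. Optimality of $p^0$ gives
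$$rq\le p^0q^0. \tag{7}$$

Together, (6) and (7) give $(p+\bar d)q\le(\bar p+\bar d)q^0$. Under $\mathbf t$, every type in $S^0$ accepts $\bar p$, and $D\ge\bar d$ on $S^0$. Hence
$$J(\bar p)-J(p)\ge\bar pq^0-pq+\bar d\,(q^0-q)\ge0.$$
This contradicts the choice of $p$ as the lowest optimal price. ∎

### B.3 Proof of Theorem 4.2

Fix a trade $i$. By Lemma 3.1, $s_i$ and $s_i^0$ are increasing and $d_i$ is nondecreasing. We verify (4) with $d=d_i$. This is immediate if $i$ is a leaf, so suppose that it is not.

Fix $x<y$ in $\mathcal V_i$ and let $\delta=y/x-1$. All sums below range over $j\in\mathrm{ch}(i)$. Write $g_j=G_j(x)$ and $g_j^0=G_j^0(x)$. By Lemma 3.1,
$$G_j^0(y)=(1+\eta_j\delta)g_j^0\quad\text{for some }\eta_j\in[a,b].$$
Set $\eta'_j=\eta_j$ if $j$ is plain, and $\eta'_j=b$ if $j$ is layered. In both cases $G_j(y)\le(1+\eta'_j\delta)g_j$.

The right side of (4) equals $\delta e$, where
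$$e=\frac{x+\sum\eta_jg_j^0}{x+\sum g_j^0}\in[a,\max\{1,b\}].$$
The left side is at most $\delta\,(x+\sum\eta'_j\beta_jg_j)/(x+\sum\sigma_jg_j)$. It therefore suffices to prove
$$\sum(e\sigma_j-\eta'_j\beta_j)\,g_j\ \ge\ (1-e)x=\sum(e-\eta_j)\,g_j^0, \tag{8}$$
where the equality follows from the definition of $e$.

**Case 1: $e\le1$, or $i$ has several children.** Then $e\in[a,\bar e_j]$ for each child $j$. The inequality in (R) is affine in $e$, so it holds at this $e$.

If $j$ is layered, then $e\sigma_j-b\beta_j\ge(e-a)/c_j\ge0$. Using $g_j\ge c_jg_j^0$, we get
$$(e\sigma_j-b\beta_j)g_j\ge(e-a)g_j^0\ge(e-\eta_j)g_j^0.$$
If $j$ is plain, then $c_j=1$ and $g_j=g_j^0$. Since $\beta_j\le1$,
$$e\sigma_j-\eta_j\beta_j=(e\sigma_j-a\beta_j)-(\eta_j-a)\beta_j\ge e-\eta_j.$$
Thus (8) holds term by term.

**Case 2: $e>1$ and $i$ has one child $j$.** The right side of (8) is negative. If $j$ is layered, (R) at $\bar e_j=1$ gives $e\sigma_j-b\beta_j\ge\sigma_j-b\beta_j\ge0$. If $j$ is plain, then
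$$(e\sigma_j-\eta_j\beta_j)g_j\ge\beta_j(e-\eta_j)g_j^0=\beta_j(1-e)x\ge(1-e)x.$$

This proves (8), and Lemma 4.1 gives $E_i^0\subseteq E_i$ for every $i$. Hence $y_i\ge y_i^0$ at every profile. Under budget balance, welfare is $\sum_iv_iy_i$, so it weakly increases.

**The band $[1,1]$.** Here $Q_k(u\mid v)=z_k(u)v$ for each resale $k$. Under any mechanism, scaling a reseller's valuation scales her pricing problem. By backward induction, all resale prices and all thresholds are linear in the relevant valuation. If $\beta_i>0$, then (4) holds with $d=0$, and the proof of Lemma 4.1 applies because it uses properness only at trade $i$. If $\beta_i=0$, the seller's income is nonincreasing in her price. She then posts $0$ and every type accepts. ∎

### B.4 Proof of Theorem 4.5

Let all valuations lie in $[L,H]$ with $L>0$. By finiteness and uniqueness, there is $\gamma\in(0,1)$ with the following property. For every trade $i$ and seller type, each non-optimal price in $s_i^0(\mathcal V_i)$ earns at most $1/(1+\gamma)$ times the optimal baseline revenue. Set
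$$\alpha^*=1-\frac{\gamma L}{NH}.$$

In a cascade, $G_j\le\max_v(s_j+d_j)(v)$ and $s_j+d_j=v+\sum_{k\in\mathrm{ch}(j)}G_k$. By induction, $G_j\le|T_j|H$. If all resale rates are at least $\alpha^*$, then for $x<y$ in $\mathcal V_i$,
$$s_i(y)-s_i(x)\le y-x+\gamma L\le s_i^0(y)-s_i^0(x)+\gamma s_i^0(y).$$
Lemma 3.1 also gives $s_i(x)+d_i(x)\ge s_i^0(x)$. Therefore
$$\frac{s_i(y)+d_i(x)}{s_i(x)+d_i(x)}\le(1+\gamma)\frac{s_i^0(y)}{s_i^0(x)}.$$

Now repeat the proof of Lemma 4.1 with $d=d_i$. Inequality (6) holds with $r$ replaced by $(1+\gamma)r$. By finiteness, $r\in s_i^0(\mathcal V_i)$ and $r>p^0$, so (7) holds with the same replacement. The rest of the proof is unchanged. ∎

### B.5 Tools for Counterexamples

In this subsection $\mathbf t$ is proper and $a\le1\le b$. Call a trade $j$ *strict* if, under both $\mathbf t$ and the baseline, $s_j$ is injective and each seller type has a unique optimal price. A *strict counterexample* is a distribution with finite type sets and band $[a,b]$ in which all trades are strict, and in which some baseline trade is lost under $\mathbf t$ with positive probability.

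**Lemma B.1 (Two-point test).** *On a chain, fix $i\ge1$. Let $\mathcal V_0=\dots=\mathcal V_{i-1}=\{1\}$ and $\mathcal V_i=\{1,1+\delta\}$. Fix finitely supported transitions below $i$ that satisfy the band and make all trades after $i$ strict. Suppose that $s_i(1+\delta)<s_i(1)$, or that*
$$\frac{s_i(1+\delta)-s_i(1)}{s_i(1)+D_i(1)}>\frac{s_i^0(1+\delta)-s_i^0(1)}{s_i^0(1)}. \tag{9}$$
*Then some choice of $q=\Pr[v_i=1+\delta]$ gives a strict counterexample in which the baseline completes trades $1,\dots,i$ with probability one.*

*Proof.* By Lemma 3.1, $s_i^0$ is increasing. The baseline seller strictly prefers to serve both types when $q<s_i^0(1)/s_i^0(1+\delta)$.

If $s_i(1+\delta)<s_i(1)$, then for small $q>0$ the seller under $\mathbf t$ strictly prefers the price $s_i(1)$. This excludes type $1+\delta$.

Otherwise (9) holds. The seller under $\mathbf t$ strictly prefers to exclude type $1$ when
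$$q>\frac{s_i(1)+D_i(1)}{s_i(1+\delta)+D_i(1)}.$$
By (9), some $q$ satisfies both strict inequalities.

Each earlier seller faces a single buyer type, so her unique optimal price is that type's threshold. ∎

**Lemma B.2 (From paths to trees).** *A strict counterexample for the restriction of $\mathbf t$ to a root-to-leaf path extends to a finitely supported counterexample on the tree with the same band. If the baseline completes all trades on the path, it completes all trades in the extension.*

*Proof.* Set $v_k=\varepsilon v_{\pi(k)}$ for every $k$ off the path. This preserves the band, because $1\in[a,b]$. Each off-path buyer's valuation is known to her seller, so she buys, at a price $O(\varepsilon)$.

Each seller on the path chooses among finitely many distinct buyer thresholds and has a unique best choice. By backward induction, for small $\varepsilon$ all thresholds and candidate payoffs change by $O(\varepsilon)$, and her accepting set stays the same. This holds under both mechanisms. ∎

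**Rigid steps.** Call a finitely supported variable $Z>0$ *rigid* if $\min Z$ is the unique maximizer of $r\Pr[Z\ge r]$. Constants are rigid. For $\theta\in(0,1)$, so is the variable on $\{1,2,4,\dots,2^M\}$ with
$$\Pr[Z\ge2^l]=\theta2^{-l}\quad(1\le l\le M),\qquad \mathbb EZ=1+\theta M/2. \tag{10}$$

A step on a chain is *rigid* if $v_k=Z_kv_{k-1}$ for an independent rigid $Z_k$. Suppose that all steps after player $j$ are rigid. Backward induction shows that $s_k$ and $D_k$ are linear for $k\ge j$. In each trade $k>j$, selling at the lowest buyer threshold uniquely maximizes direct revenue, and it also maximizes royalties. So these trades are strict and always occur once $j$ holds the data. In this situation we write
$$s_j(v)=Av,\qquad D_j(v)=Bv,\qquad s_j^0(v)=A^0v. \tag{11}$$
Here $A,A^0\ge1$ and $B\ge0$. By (3), $B>0$ whenever $\alpha_{j+1}>0$.

### B.6 Proof of Theorem 4.3

For a cascade, (R) reduces to $b_j\beta_j\le a$. This always holds at plain resales, and at layered resales it is statement 1. By Theorem 4.2, statement 1 implies statement 2, which implies statements 3 and 4. It remains to prove the final assertion, since that distribution violates statements 2, 3 and 4.

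Suppose that $b\beta_j>a$ at a layered resale $j$. Then $b>a$. Choose a nearest strict descendant $k$ of $j$ with $\alpha_k>0$. If $\pi(k)\ne j$, then $\beta_{\pi(k)}=1$, so $\pi(k)$ also violates statement 1. We may therefore assume $\pi(k)=j$. By Lemma B.2, it suffices to work on a chain with $b\beta_j>a$ and $\alpha_{j+1}>0$.

Use the setting of Lemma B.1 with $i=j-1$ and $\delta=1$. Let $v_l=v_j$ for $l>j$, so that (11) holds with $B>0$. Take $Z$ from (10) with $\theta=1/(2+2b)$. For $K>0$, define
$$v_j=\begin{cases}KZ&\text{if }v_i=1,\\ K(1+a)&\text{if }v_i=2\text{ and }Z=1,\\ K(1+b)Z&\text{if }v_i=2\text{ and }Z>1.\end{cases}$$
Both conditional valuations increase in $Z$, and their ratio is $1+a$ or $1+b$. So the band holds. Both conditional distributions are rigid, so trade $j$ is strict and its buyer always accepts under both mechanisms. It follows that
$$G_j^0(1)=KA^0,\qquad G_j^0(2)=(1+a)KA^0,$$
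$$G_j(1)=K(A+B\,\mathbb EZ),\qquad G_j(2)\ge K(1+b)B(\mathbb EZ-1).$$

Since $\mathbb EZ\to\infty$ as $M\to\infty$, we can fix $M$ such that $\beta_j\,(G_j(2)/G_j(1)-1)>a$. This quantity does not depend on $K$. We have $s_i(1)+D_i(1)=1+G_j(1)$, so the left side of (9) tends to this quantity as $K\to\infty$. The right side tends to $a$.

For large $K$, Lemma B.1 therefore gives a strict counterexample in which the baseline completes every trade. ∎

### B.7 Proof of Theorem 4.6

We use only the fact that $\mathbf t$ has no strict counterexample.

**Alignment.** Suppose that $\mathbf t$ is not aligned at some $j\ge3$. Put $i=j-2\ge1$ and $\rho=t_{ji}/t_{j,j-1}$. Then $t_{li}\ne\rho\,t_{l,j-1}$ for some $l>j$.

Let $v_l=z_lv_j$ for $l>j$, with constants $z_l>0$. The price in trade $l$ is $P_lv_j$, where
$$P_l=z_l+\sum_{m>l}t_{ml}P_m.$$
The map $\mathbf z\mapsto\mathbf P$ is linear and invertible, so the image of the positive orthant is open. We can therefore choose $\mathbf z$ such that
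$$\Delta:=\sum_{l>j}(t_{li}-\rho\,t_{l,j-1})P_l\ne0.$$

In the setting of Lemma B.1, let $v_{j-1}=v_i$. Given $v_{j-1}=1$, let $v_j\in\{1,2\}$. Given $v_{j-1}=1+\delta$, let $v_j\in\{1+a\delta,\,2(1+b\delta)\}$. In both cases the higher value has probability $\lambda$. The band holds.

By (11), a seller facing values $w<w'$ strictly prefers to exclude $w$ exactly when
$$\lambda>\frac{A+B}{Aw'/w+B}.$$
For type $1$, this cutoff is $\lambda^*=(A+B)/(2A+B)\in(0,1)$. For type $1+\delta$, it is strictly smaller because $a<b$, and it tends to $\lambda^*$ as $\delta\to0$. Choose $\lambda$ strictly between the two cutoffs, avoiding the finitely many values at which the baseline seller is indifferent. Under $\mathbf t$, type $1$ then serves both buyers and type $1+\delta$ serves only the higher one. All trades after $i$ are strict.

Player $j-1$ has expected income $s_{j-1}(v)-v$. Player $i$ sells to her at the price $s_{j-1}(v)$. By the definitions of $\rho$ and $\Delta$,
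$$s_i(v)=v+\beta_{j-1}s_{j-1}(v)+\rho\,(s_{j-1}(v)-v)+\Delta\,\mathbb E\big[v_j\mathbf 1\{j\text{ accepts}\}\mid v_{j-1}=v\big].$$
The payoff of each of player $j-1$'s two options differs by $O(\delta)$ between her types. Hence $s_{j-1}(1+\delta)-s_{j-1}(1)=O(\delta)$, and
$$s_i(1+\delta)-s_i(1)\longrightarrow-\Delta(1-\lambda^*)\ne0\qquad(\delta\to0).$$
Meanwhile $s_i(1)+D_i(1)$ stays bounded, and the right side of (9) is at most $b\delta$ by Lemma 3.1. Whichever sign $\Delta$ has, Lemma B.1 gives a strict counterexample for small $\delta$. This contradiction proves part 1.

**Plain resales.** From now on, $i=j-1$. Let $j$ be plain. The inequality (R) with $e=a$ holds because $\sigma_j\ge\beta_j$.

For $e=1$, take $\delta=1$. Let $v_j=z$ if $v_i=1$, and $v_j=(1+a)z$ if $v_i=2$. Let $v_l=v_j$ for $l>j$. Then $g=G_j(1)=G_j^0(1)$ is proportional to $z$. Since (9) must fail,
$$\frac{1+a\beta_jg}{1+\sigma_jg}\le\frac{1+ag}{1+g}\qquad\text{for all }g>0.$$
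Comparing first-order terms at $g=0$ gives $\sigma_j-a\beta_j\ge1-a$, which is (R). Equivalently,
$$\alpha_j\ge(1-a)(1-\beta_j). \tag{12}$$

**Layered resales.** We proceed by backward induction on $j$. Let $j$ be layered, so $j<n$, and assume (R) at $j+1$.

We first note that $\alpha_{j+1}>0$. If $j+1$ is layered, this follows from $a\sigma_{j+1}\ge b\beta_{j+1}$ and $a<b$. If $j+1$ is plain, then $\beta_{j+1}<1$ because $j$ is layered, and (12) applies.

Consider any rigid steps $Z_j,\dots,Z_n$. In this *base instance*, write
$$I=\beta_jG_j(1),\qquad D=D_i(1),\qquad g^0=G_j^0(1).$$
We claim that
$$\frac{1+bI}{1+I+D}\le\frac{1+ag^0}{1+g^0}. \tag{13}$$

To prove this, we perturb $Z_j$ so that the two mechanisms have different marginal buyers. Equation (11) holds with $B>0$. Let $z=\min Z_j$, take a small $\varepsilon>0$, and choose
$$w_2=z(1-\varepsilon),\qquad \frac{A}{A+\varepsilon B}\,z(1-\varepsilon)^2<w_1<z(1-\varepsilon)^2.$$
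Let $W$ equal $w_1$ with probability $\varepsilon$, equal $w_2$ with probability $\varepsilon$, and follow the law of $Z_j$ otherwise.

The quantity $r\Pr[W\ge r]$ equals $w_1$ at $r=w_1$ and $z(1-\varepsilon)^2$ at $r=w_2$. It is at most $z(1-2\varepsilon)$ at all higher atoms. So a baseline seller facing $W$ has the unique marginal buyer $w_2$.

Under $\mathbf t$, marginal buyer $w_2$ still beats every higher one. Marginal buyer $w_1$ is strictly better again, because $(A+\varepsilon B)w_1>Az(1-\varepsilon)^2$. So the unique marginal buyer under $\mathbf t$ is $w_1$.

In the setting of Lemma B.1, let $v_j=W$ when $v_i=1$. When $v_i=1+\delta$, multiply the atom $w_2$ by $1+a\delta$ and all other atoms by $1+b\delta$. For fixed $\varepsilon$ and small $\delta$, the order of the atoms and both optimal choices are unchanged. Thus the band holds, the trades after $i$ are strict, and
$$G_j^0(1+\delta)-G_j^0(1)=a\delta\,G_j^0(1),$$
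$$G_j(1+\delta)-G_j(1)=\delta\,\big(bG_j(1)-(b-a)\varepsilon Bw_2\big).$$

As $\varepsilon\to0$, we have $w_1,w_2\to z$ and $\mathbb EW\to\mathbb EZ_j$. Hence $\beta_jG_j(1)$, $D_i(1)$ and $G_j^0(1)$ tend to $I$, $D$ and $g^0$. Since (9) must fail, dividing by $\delta$ and taking this limit proves (13).

Scaling $Z_j$ by $K$ scales $I$, $D$ and $g^0$ by $K$. Letting $K\to\infty$ in (13), and comparing first-order terms as $K\to0$, gives respectively
$$a(I+D)\ge bI,\qquad I+D-bI\ge(1-a)g^0. \tag{14}$$

*Suppose that $\mathbf t$ is aligned at $j$.* With $g=G_j(1)$, we have $I=\beta_jg$ and $D=\alpha_jg$. The first inequality in (14) is then (R) with $e=a$.

For the second, take deterministic steps, and let $z_l>0$ be the value of $v_l$ when $v_i=1$. By part 1, (2) and (3),
$$g=\sum_{l\ge j}z_l\prod_{m=j+1}^l\sigma_m,\qquad g^0=\sum_{l\ge j}z_l.$$
The infimum of $g/g^0$ over all such $\mathbf z$ is $\min_{l\ge j}\prod_{m=j+1}^l\sigma_m=c_j$. So (14) gives $c_j(\sigma_j-b\beta_j)\ge1-a$, which is (R) with $e=1$.

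*Suppose that $\mathbf t$ is not aligned at $j$.* Then $j=2$, and only the inequality with $e=a$ is claimed. Choose $l\ge2$ with $t_{l1}>0$ at which (1) is tight, so that $t_{l0}/\beta_1=\alpha_2t_{l1}/\beta_2$.

In a base instance with $v_1=1$, the expected payments $P_m$ satisfy
$$P_m=\frac{\min Z_m}{\mathbb EZ_m}\Big(\mathbb Ev_m+\sum_{k>m}t_{km}P_k\Big).$$
Take $Z$ from (10) with $\theta=1/2$. Set $Z_l=1$, and $Z_m=1/M$ for $m>l$. For $2\le m<l$, let $Z_m$ be an independent copy of $Z/\mathbb EZ$.

As $M\to\infty$, backward induction gives $P_l\to1$ and $P_m\to0$ for $m\ne l$. Thus $I\to t_{l1}$ and $D\to t_{l0}/\beta_1$. The first inequality in (14) gives $a\sigma_2\ge b\beta_2$, as required. ∎

### B.8 Proof of Theorem 4.7

**Sufficiency.** If $\beta_k=1$ throughout $T_j$, then $j$ is plain, $\sigma_j=\beta_j=c_j=1$, and (R) holds with equality. At every other resale $\alpha_j>0$. As $a,b\to1$, the left side of (R) tends to $c_j\alpha_j>0$ and the right side tends to $0$. So (R) holds at all resales for some $a<1<b$, and Theorem 4.2 applies.

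**Necessity.** Let $\mathbf t$ expand trade on a band with $a<1<b$. By Lemma B.2, no restriction of $\mathbf t$ to a root-to-leaf path has a strict counterexample. The conclusions of Appendix B.7 therefore hold on every such path. Fix a resale $j$, and let $i=\pi(j)$ and $h=\pi(i)$.

Suppose that $j$ has depth at least three. For each $k\in T_j$, alignment on a path through $k$ gives $t_{kh}=(t_{jh}/t_{ji})\,t_{ki}$. Hence $\mathbf t$ is aligned at $j$.

Now suppose that $T_j$ contains a trade with seller share below one. To prove $\alpha_j>0$, we must show that $t_{kh}>0$ for each $k\in T_j$ with $t_{ki}>0$.

- If $k\ne j$, budget feasibility gives $\beta_k<1$. Choose a path through $k$.
- If $k=j$, choose a path through any trade of $T_j$ with seller share below one.

On the chosen path, $j$ is either layered, or plain with $\beta_j<1$. Its royalty rate on that path is positive, by (R) with $e=a$ in the first case and by (12) in the second. Inequality (1) on the path then gives $t_{kh}>0$. ∎
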